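# Balanced Adaptive Data Analysis on Short Records Is Hard Exactly When One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive data analysis, a mechanism with $n$ samples answers statistical queries chosen in response to its earlier answers. An adversary is *balanced* if its analyst knows nothing about the population that the mechanism does not. The known balanced attacks on all efficient mechanisms use public-key encryption. Nissim, Stemmer and Tsfadia showed that every attack of that form implies key agreement, and left open what holds without it.

We identify the exact assumption when records are short and both parties may see a public string. If one-way functions exist, a deterministic balanced analyst defeats every efficient mechanism with $n^{3+\varepsilon}$ queries on records of $n^\varepsilon$ bits. With records of polynomial length, no public string is needed. Conversely, any such attack with polynomially many queries and records of $n^{1-\varepsilon}$ bits implies one-way functions. Our attack forces the mechanism to transmit the keys of its own sample through the noise in its answers, first to small parts of the population and then to the analyst. Its noise level, which accounts for the factor $n$ above the quadratic bound, is optimal up to a logarithm among linear schemes.

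## 1 Introduction

A holdout set of $n$ samples supports exponentially many statistical queries fixed in advance. When queries may depend on earlier answers, efficient mechanisms support about $n^2$ of them (Dwork et al., 2015; Bassily et al., 2016; Gribelyuk et al., 2026). If one-way functions exist, no efficient mechanism does better (Hardt and Ullman, 2014; Steinke and Ullman, 2015). The analyst in this lower bound holds a secret key for every member of the population. Elder (2016) objected that such an analyst has nothing to learn from data, and proposed giving both parties the same prior information. Is false discovery then still unavoidable, and which assumption decides this?

Two partial answers are known (Table 1). Elder defeats mechanisms that answer with a function of the posterior mean. Nissim et al. (2023) defeat every efficient mechanism, using public-key cryptography. They also prove that any balanced attack with the structure of the known ones yields key agreement. That structure includes an analyst who knows the true answer to the last query. Without public-key cryptography, their results leave open whether efficient mechanisms can answer any polynomial number of queries.

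**Table 1: Attacks on Adaptive Data Analysis.** A strictly balanced adversary uses no public string.

| Work | Adversary | Assumption | Mechanisms | Queries | Record bits |
|---|---|---|---|---|---|
| Steinke and Ullman | unbalanced | one-way functions | efficient | $O(n^2)$ | $n^\varepsilon$ |
| Elder | strictly balanced | none | posterior-mean based | $\tilde O(n^4)$ | $\tilde O(n^4)$ |
| Nissim et al. | strictly balanced | identity-based encryption | efficient | $\tilde O(n^2)$ | $n^\varepsilon$ |
| This paper | balanced | one-way functions (necessary) | efficient | $n^{3+\varepsilon}$ | $n^\varepsilon$ |
| This paper | strictly balanced | one-way functions | efficient | $n^{3+\varepsilon}$ | $n^{O(1)}$ |

We prove that, for short records,

$$
\text{some efficient balanced adversary defeats every efficient mechanism}\iff\text{one-way functions exist}. \tag{1}
$$

The paper makes three contributions.

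- **An attack from one-way functions** (Theorem 2). The analyst has no secrets and tosses no coins. The population computes the fingerprinting scores, and accuracy forces the mechanism to report the outcome.
- **A converse** (Theorem 3). It places no condition on the structure of the attack.
- **A limit of the method** (Proposition 8). No linear sharing scheme of polynomial dimension tolerates substantially more noise than ours.

### 1.1 Related Work

Fingerprinting arguments go back to Boneh and Shaw (1998), Tardos (2003) and Bun et al. (2014). Our Gaussian identity is a form of the one used for regression by Cai et al. (2021). Attias et al. (2024), Voitovych et al. (2025) and Yueksel (2026) compare a signed fingerprinting sum with a second moment. The last of these recovers hidden signs by a rule that does not know the population mean. Our decoding of key bits and our final Cauchy–Schwarz step are of this kind.

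Revoking users by publishing their shares is due to Naor and Pinkas (2000). Traitors are made to disclose embedded secrets by Dwork et al. (1996) and Nishimaki et al. (2016), and Boneh et al. (2024) trace threshold decryption. Giving each verifier its own hidden checks resembles the signatures of Chaum and Roijakkers (1990). Our converse uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 2 Setting

A *sampler* takes $1^n$ and outputs a public string $\pi$ and a circuit that samples a distribution $P$ on $\{0,1\}^D$. The *mechanism* receives $\pi$ and $n$ independent records from $P$. The *analyst* receives only $1^n$ and $\pi$. In each of at most $k$ rounds, the analyst sends a circuit $q:\{0,1\}^D\to[-1,1]$, and the mechanism returns a number in $[-1,1]$. The mechanism *survives* if every answer is within $1/10$ of $P(q)=\mathbb E_{x\sim P}\,q(x)$, and *fails* otherwise.

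**Definition 1 (Balanced adversary).** A *balanced adversary* consists of a sampler and an analyst with independent coins. It is *strictly balanced* if $\pi$ is empty.

Strictly balanced adversaries are those of Nissim et al. (2023). A public string gives the analyst no advantage, since the mechanism sees it too. The mechanism may depend on the adversary's code.

*Efficient* means probabilistic polynomial time in $n$. A probability is *negligible* if it is $n^{-\omega(1)}$, and *overwhelming* if its complement is negligible. We use two classical results.

- If one-way functions exist, there are pseudorandom generators of every polynomial stretch (Håstad et al., 1999).
- If they do not exist, then for every efficiently samplable pair $(X_n,Y_n)$ and every polynomial $p$, some efficient algorithm $\mathsf B$ makes $(\mathsf B(1^n,Y_n),Y_n)$ within total variation $1/p(n)$ of $(X_n,Y_n)$ for infinitely many $n$ (Impagliazzo and Luby, 1989).

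## 3 Main result

**Theorem 2 (Cubic attack).** *Assume that one-way functions exist, and let $0<\varepsilon<1$. There is an efficient balanced adversary against which every efficient mechanism survives with negligible probability. Its analyst is deterministic, and for large $n$,*

$$
D\le n^\varepsilon,\qquad k\le n^{3+\varepsilon}.
$$

*The same holds for a strictly balanced adversary, with $D$ polynomial in $n$.*

**Theorem 3 (Converse).** *Fix a balanced adversary and let $r=\lceil1600\ln(4kn)\rceil$. Some mechanism, depending only on the sampler and on $k$, fails with probability at most*

$$
\frac2n+\frac r2\sqrt{\frac Dn}. \tag{2}
$$

*If the adversary is efficient and one-way functions do not exist, an efficient mechanism achieves (2) for infinitely many $n$.*

## 4 What the theorems mean for balanced adversaries

**Corollary 4 (Characterization).** *The following are equivalent.*

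1. *One-way functions exist.*
2. *For some $\varepsilon>0$, an efficient balanced adversary with $D\le n^{1-\varepsilon}$ makes every efficient mechanism fail with probability at least $1/4$ for all large $n$.*

*Proof.* Theorem 2 gives one direction. For the other, $k$ is polynomial, so $r=O(\log n)$ and (2) tends to zero. ∎

The hardness for short records is purely computational. Against the sampler of Theorem 2, the unbounded mechanism of Theorem 3 survives $\exp(n^{(1-\varepsilon)/3})$ queries from any analyst with probability $1-o(1)$.

The proof of Theorem 2 holds relative to every oracle. Impagliazzo and Rudich (1989) give an oracle relative to which one-way functions exist and key agreement does not. Hence no relativizing argument can remove the structural hypothesis from the key-agreement theorem of Nissim et al.

## 5 Proof of Theorem 2: keys carried by noise

### 5.1 Architecture

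The classical attack identifies sampled users by their fingerprinting scores, then encrypts later queries so that those users are useless. Our analyst can neither compute scores nor encrypt secretly. Three devices replace these steps.

**Shares.** Users hold noisy linear shares. Once $t$ users are exposed, the analyst asks about a secret that their shares leave undetermined, but that any one further share approximately reveals. Accurate answers must therefore correlate with the noise of unexposed sampled users.

**Marks.** Each user's noise is a sum of small pieces. Other users hold these pieces, multiplied by bits of the first user's key. Correlating them with the answers reveals the key.

**Relay.** The mechanism can subtract the pieces held by its sample, so every listener needs a separate piece. Reaching many listeners is therefore slow. The analyst instead looks for a small block of users whose listeners *together* form a constant fraction of the population. It then asks about a secret shared only within that block. This restricts the mechanism to fewer records, whose keys spread further.

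### 5.2 The Sampler

Throughout, $n$ is large. Let $N=2^L$ be the least power of two with $N\ge100n$. Put

$$
\lambda=\lceil n^{\varepsilon/2}\rceil,\qquad \tau=10^{-5}N^{-1/2},\qquad K=NL,
$$

and let $J$ be the least power of two with $J\ge\lambda N^2L^7$. Elements of $[N]$ are *users* and elements of $[J]$ are *batches*. A *block* is a dyadic interval of users, and a *window* is a dyadic interval of batches. For $0\le e\le 2L$, set

$$
\Lambda=(1+\log_2J)(2L+1)(\lambda+1),\qquad c_e=(2\Lambda\,2^e)^{-1/2}.
$$

All random draws below are independent.

**Keys and Lists.** Draw uniform keys $\kappa_{u,j}\in\{\pm1\}^\lambda$ for $u\in[N]$ and $j\in[J+1]$. For each user $u$ and each $e\in\{0,\dots,2L\}$, draw a list $A(u,e)$ of $2^e$ uniform users.

**Instances.** There is an instance $(j,B,t,i)$ for every batch $j$, block $B$, threshold $0\le t<|B|$ and index $i\in[K]$. It has a standard Gaussian *secret* $s\in\mathbb R^{t+1}$ and standard Gaussian *design vectors* $v_u\in\mathbb R^{t+1}$ for $u\in B$.

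In this instance, each $u\in B$ has a *slot* $(I,e,\ell,b)$ for every window $I\ni j$, every $0\le e\le2L$, every $\ell\in[2^e]$ and every $0\le b\le\lambda$. The *listener* of the slot is the $\ell$th entry of $A(u,e)$. Draw standard Gaussians $g_u$ and $g_{u,I,e,\ell,b}$, and put

$$
\xi_u=\frac{g_u}{\sqrt2}+\sum_{I,e,\ell,b}c_e\,g_{u,I,e,\ell,b},
\qquad
y_u=\langle v_u,s\rangle+\tau\xi_u .
$$

By the choice of $\Lambda$, each $\xi_u$ is standard Gaussian. User $u$ receives the *share* $y_u$. The listener of each slot receives the *mark*

$$
\sigma_{u,I,b}\;g_{u,I,e,\ell,b},
$$

where $\sigma_{u,I,0}=1$ and $(\sigma_{u,I,b})_{b\ge1}=\kappa_{u,\,\max I+1}$.

**Output.** The *file* $F_{u,j}$ consists of $\kappa_{u,j+1}$ and all shares and marks that $u$ receives in batch $j$, padded to a common length. Let $G$ be a pseudorandom generator. The string $\pi$ contains the lists, the design vectors and all ciphertexts $F_{u,j}\oplus G(\kappa_{u,j})$. The distribution $P$ is uniform on the $N$ records $(u,\kappa_{u,1})$, so $D=L+\lambda\le n^\varepsilon$. Whoever knows $\kappa_{u,j}$ can read the files of $u$ from batch $j$ onward.

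**Precision.** Design vectors, shares and marks are stored with $N$ bits on each side of the binary point, and $v_u$ always denotes the rounded vector. We analyse the sampler with exact Gaussians. An efficient sampler draws them to within $2^{-N^2}$. Each stored number rounds a conditionally Gaussian variable of variance at least $\tau^2$, so the two outputs coincide with overwhelming probability.

**Estimates.** Fix an instance and a set $T\subset B$ of size $t$. From $(v_u)_{u\in T}$ alone, compute a rational vector $w_T$ orthogonal to all of them, with $0.99\le\|w_T\|\le1$. For $u\in B\setminus T$, let $V$ be the square matrix whose rows are the design vectors of $T\cup\{u\}$, and let $y$ be their stored shares. Define

$$
p_T=\langle w_T,s\rangle,\qquad \hat p_{T,u}=\langle w_T,V^{-1}y\rangle,
$$

with $\hat p_{T,u}=0$ if $V$ is singular.

### 5.3 The Analyst

The analyst rounds each answer to a multiple of $0.01$. It maintains a set of *exposed* users, initially empty, with a recorded key for each. In batch $j$ it selects a block $B_j$. Let $T_j$ be the exposed users of $B_j$ at that time, and let $U_j=B_j\setminus T_j$. It then asks one query about each instance $(j,B_j,|T_j|,i)$ and receives an answer $a_{j,i}$. In a sum over $(j,i)$, all variables refer to this instance.

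**Hearing.** Define

$$
\omega_{u,j,i}=
\begin{cases}
a_{j,i}\langle v_u,w_{T_j}\rangle,&u\in U_j,\\
0,&\text{otherwise,}
\end{cases}
$$

$$
h_{u,I}=|\{j\in I:u\in U_j\}|,\qquad \eta_{u,I}=3L\sqrt{Kh_{u,I}} .
$$

When a window $I$ ends, the $\ell$th user in $A(u,e)$ can compute

$$
R_b=\sum_{j\in I,\;i\in[K]}\omega_{u,j,i}\cdot\big(\text{stored mark of }u\text{'s slot }(I,e,\ell,b)\big),
\qquad 0\le b\le\lambda .
$$

If $|R_0|>2\eta_{u,I}$, this user *hears* $u$ and takes $(\operatorname{sgn}(R_0R_b))_{b\ge1}$ as its value of $\kappa_{u,\max I+1}$. If it hears $u$ several times, it keeps the first value.

In batch $j$, user $x$ *holds* $u$ if $x=u$, or if $x$ heard $u$ in a window ending before $j$. The *coverage* of a block is the fraction of users who hold some unexposed user of that block. Holding can be computed efficiently from a record, $\pi$ and the transcript, so coverage is a statistical query.

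**Batch $j$.**

1. *Search.* Start at the block $[N]$ and ask for the coverage of both halves. If some answer is at least $1/2$, move to the first such half and repeat. Stop at a singleton, or when both answers are below $1/2$.
2. *Expose.* If the search reached $\{u\}$, ask $\lambda$ queries. On a holder of $u$, the $b$th query returns bit $b$ of that holder's value of $\kappa_{u,j}$. On other users it returns $0$. Expose $u$, record the signs of the answers as its key, and return to the search.
3. *Query.* Otherwise, let $B_j$ be the block reached, and let $u(x)$ be the least user of $U_j$ held by $x$. For each $i\in[K]$, ask
$$
q_{j,i}(x)=\operatorname{sgn}\hat p_{T_j,u(x)},
$$
computed from the recorded keys and the key that $x$ holds. The value is $0$ if $x$ holds no user of $U_j$.

The analyst halts early if it would expose a user twice, if it would expose more than $n$ users, or if $U_j$ is empty. All later weights are then zero. The number of queries is at most

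$$
KJ+2L(J+n+1)+\lambda n=O(\lambda n^3\log^8n)\le n^{3+\varepsilon}.
$$

The analyst's decisions depend only on the answers, and $\pi$ is used only inside the query circuits. Appending $\pi$ to every record therefore gives the strictly balanced version.

### 5.4 Three Tools

Let $S$ be the set of sampled users, so $|S|\le n\le N/100$. Call its elements *members* and the other users *outsiders*.

In an instance with $u\in S\cap B$, let $\xi'_u$ be $\xi_u$ with the slots whose listener is a member removed. Given $S$ and the lists, its variance $\nu_u$ lies in $[1/2,1]$. Put $\chi_u=\xi'_u/\nu_u$ for members and $\chi_u=0$ for outsiders. The *score* of $u$ in a window $I$ is

$$
X_{u,I}=\sum_{j\in I,\;i}\omega_{u,j,i}\,\chi_u .
$$

Appendix A proves the following lemmas.

**Lemma 5 (Lists cover).** *With overwhelming probability, the following holds. For every set $U$ of users and every choice of $(e_u)_{u\in U}$ with $\sum_{u\in U}2^{e_u}\ge4NL$, the lists $A(u,e_u)$ together contain at least $0.7N$ distinct users.*

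**Lemma 6 (Shares are informative).** *With overwhelming probability, the following holds for all $j$, $B$, $T\subsetneq B$ and $u\in B\setminus T$. Summing over the $K$ instances $(j,B,|T|,i)$,*

$$
\sum_i\langle v_u,w_T\rangle^2\le2K,\qquad \sum_i\chi_u^2\le4K,
$$

$$
\sum_i|p_T|\le0.9K,\qquad \sum_ip_T\operatorname{sgn}\hat p_{T,u}\ge0.7K .
$$

**Lemma 7 (Fingerprinting under encryption).** *For every efficient mechanism, the following hold with overwhelming probability. For every user $u$ and every slot $(I,e,\ell,b)$ of $u$ whose listener is an outsider,*

$$
\Big|\sum_{j\in I,\,i}\omega_{u,j,i}\,g_{u,I,e,\ell,b}-c_eX_{u,I}\Big|
\le2L\Big(\sum_{j\in I,\,i}\omega_{u,j,i}^2\Big)^{1/2}. \tag{3}
$$

*Moreover,*

$$
\Big|\sum_{u\in S}X_{u,[J]}-\tau\sum_{j,i}a_{j,i}\,p_{T_j}\Big|
\le2L\Big(KJ+2\sum_{u\in S}\sum_{j,i}\omega_{u,j,i}^2\Big)^{1/2}. \tag{4}
$$

### 5.5 Two Bounds on the Total Score

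Suppose that the conclusions of all three lemmas hold and that the mechanism survives. Every rounded answer then has error at most $0.11$. We derive a contradiction.

**Step 1: Heard Keys Are Correct.** By Lemma 6, $\sum_{j\in I,i}\omega_{u,j,i}^2\le2Kh_{u,I}$. Rounding the marks changes $R_b$ by at most $2^{1-N}Kh_{u,I}$. Hence (3) gives, for every outsider's statistic,

$$
|\sigma_{u,I,b}R_b-c_eX_{u,I}|\le\eta_{u,I}. \tag{5}
$$

Suppose that an outsider hears $u$. Then (5) with $b=0$ gives $c_e|X_{u,I}|>\eta_{u,I}$. Thus $u$ is a member, and every $\sigma_{u,I,b}R_b$ has the sign of $X_{u,I}$, so the heard key is correct. In the other direction, (5) gives

$$
c_e|X_{u,I}|>3\eta_{u,I}\quad\Longrightarrow\quad\text{every outsider in }A(u,e)\text{ hears }u. \tag{6}
$$

Every block reached by a search has coverage at least $0.39$. For $[N]$ this holds because users hold themselves and at most $n$ are exposed. For the other blocks it follows from accuracy. So at least $0.38N$ outsiders hold an unexposed user of the block.

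If the block is $\{u\}$, then $u$ is unexposed and some outsider has heard it, so $u\in S$. The mean of each key query, multiplied by the correct bit, is at least $0.38-0.01>0.11$. Thus the recorded key is correct. In particular, only members are exposed, and the analyst never halts early.

**Step 2: Accuracy Forces a Large Total Score.** Fix a batch $j$. By Step 1 and Lemma 6, each outsider $x$ holding a user of $U_j$ satisfies $\sum_ip_{T_j}q_{j,i}(x)\ge0.7K$. For other outsiders this sum is zero, and for members it is at least $-0.9K$. Averaging over users and allowing for the error of the answers,

$$
\sum_ia_{j,i}\,p_{T_j}\ge(0.38\cdot0.7-0.01\cdot0.9-0.11\cdot0.9)K\ge K/7 .
$$

The right side of (4) is at most $2L\sqrt{5nKJ}\le L\sqrt{NKJ}$. Therefore

$$
\sum_{u\in S}X_{u,[J]}\ge\frac{\tau KJ}7-L\sqrt{NKJ}. \tag{7}
$$

**Step 3: The Search Bounds the Number of Listeners.** For $u\in S$ and $j\le J+1$, define the *level* $e_{u,j}$ as the largest $e\in\{0,\dots,2L\}$ such that

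$$
c_e|X_{u,I}|>3\eta_{u,I}\quad\text{for some window }I\text{ with }\max I<j .
$$

Put $e_{u,j}=-1$ if there is no such $e$. Levels are nondecreasing in $j$.

Each half of $B_j$ has coverage below $0.61$. Consider its unexposed members of nonnegative level. If their values $2^{e_{u,j}}$ summed to at least $4NL$, then Lemma 5 and (6) would give coverage at least $0.69$. So the sum is below $4NL$ in each half. Adding the members of level $-1$,

$$
\sum_{u\in S\cap U_j}2^{e_{u,j}}\le9NL. \tag{8}
$$

Since $2^{2L}=N^2>9NL$, every $u\in S\cap U_j$ has level below $2L$.

**Step 4: Few Listeners Force a Small Total Score.** Fix $u\in S$. There are at most $2L+1$ batches $j$ with $e_{u,j+1}>e_{u,j}$. In each of them, Lemma 6 and Cauchy–Schwarz give $|X_{u,\{j\}}|\le3K$.

The other batches form at most $2L+2$ intervals. Split each interval into at most $2(1+\log_2J)$ windows. For such a window $I$, the level of $u$ has one value $e=e(u,I)$ throughout $I$ and at time $\max I+1$.

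If $h_{u,I}=0$, then $X_{u,I}=0$. Otherwise $e<2L$ by Step 3, and the definition of the level gives $c_{e+1}|X_{u,I}|\le3\eta_{u,I}$. In both cases,

$$
|X_{u,I}|\le18L\sqrt{\Lambda K\,2^{e(u,I)}h_{u,I}} .
$$

Over all members there are $O(NL^2)$ such pairs $(u,I)$. The windows of a single member are disjoint, so (8) gives

$$
\sum_{(u,I)}2^{e(u,I)}h_{u,I}\le\sum_j\sum_{u\in S\cap U_j}2^{e_{u,j}}\le9NLJ .
$$

Apply Cauchy–Schwarz over the pairs and use $\Lambda=O(\lambda L^2)$. This yields

$$
\sum_{u\in S}X_{u,[J]}\le O\big(KNL+NL^{7/2}\sqrt{\lambda KJ}\big). \tag{9}
$$

### 5.6 Assembly

Since $KJ\ge\lambda N^3L^8$ and $\tau=10^{-5}N^{-1/2}$, the right side of (7) is $\Omega(NL^4\sqrt{\lambda KJ})$. The right side of (9) is $O(NL^{7/2}\sqrt{\lambda KJ})$. These bounds contradict each other for large $n$. The mechanism can therefore survive only if the conclusion of one of Lemmas 5–7 fails, which has negligible probability. This proves Theorem 2. ∎

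The relay enters through (8). If the analyst always queried the whole population, that sum could be of order $N^2$, costing another factor $N$ in the number of queries.

## 6 One-way functions are needed

*Proof of Theorem 3.* Let $x_1,x_2,\dots$ be independent records from $P$. The mechanism draws $M$ uniformly from $\{0,\dots,n-1\}$ and sets $Y=(\pi,M,x_1,\dots,x_M)$. Let $Q_Y$ be the conditional law of a fresh record given $Y$. The mechanism answers each query by its mean on $r$ new independent draws from $Q_Y$. Given $Y$, the transcript is independent of $P$.

Let $H_m$ be the entropy, in nats, of $x_{m+1}$ given $(\pi,x_1,\dots,x_m)$. By exchangeability, $H_m$ is nonincreasing, and it lies in $[0,D]$. Let $x'=(x'_1,\dots,x'_r)$ be fresh records from $P$. Then

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x'\mid Y)\,\big\|\,Q_Y^{\otimes r}\big)
=\sum_{i=0}^{r-1}\frac1n\sum_{m=0}^{n-1}(H_m-H_{m+i})
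\le\sum_{i=0}^{r-1}\frac{iD}n\le\frac{r^2D}{2n}.
$$

By the inequalities of Pinsker and Jensen, replacing $x'$ with independent draws from $Q_Y$ changes its joint law with the transcript by at most $\frac r2\sqrt{D/n}$ in total variation.

After this replacement, condition on $Y$ and a query. Its answer and its mean on $x'$ are independent averages with the same expectation. By Hoeffding's inequality, they differ by more than $1/20$ with probability at most $2e^{-r/1600}$.

Before the replacement, $x'$ is independent of the transcript given $P$. So the mean of a query on $x'$ differs from $P(q)$ by more than $1/20$ with probability at most $2e^{-r/800}$. A union bound over the queries bounds the failure probability by

$$
4ke^{-r/1600}+\frac r2\sqrt{\frac Dn}\le\frac1n+\frac r2\sqrt{\frac Dn}.
$$

If the adversary is efficient, a fresh record and $Y$ can be sampled jointly in polynomial time. Without one-way functions, the result of Impagliazzo and Luby gives an efficient sampler for $Q_Y$ with average total variation error $1/(krn)$, for infinitely many $n$. The mechanism calls it at most $kr$ times, which adds at most $1/n$. ∎

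## 7 The small noise level is needed for linear schemes

Up to logarithms, the attack uses $\lambda N^2/\tau^2$ queries. A sharing scheme with constant $\tau$ would make it nearly quadratic. We show that no linear scheme of polynomial dimension achieves this.

A *noisy linear scheme* with threshold $t$ consists of possibly random matrices $V_1,\dots,V_N$ with $d$ columns. User $u$ receives $V_us$ plus standard Gaussian noise. For each set $T$ of size $t$, the scheme specifies $w_T,z_T\in\mathbb R^d$ with

$$
\langle w_T,z_T\rangle=1,\qquad V_iz_T=0\quad(i\in T).
$$

Thus moving $s$ along $z_T$ changes the secret $\langle w_T,s\rangle$ without changing the shares of $T$.

For $u\notin T$, call $(T,u)$ *good* if $w_T=\sum_{i\in T\cup\{u\}}V_i^\top\beta_i$ with $\sum_i\|\beta_i\|^2\le1$. In that case these users can estimate the secret with variance at most one.

Our scheme has $V_u=v_u^\top/\tau$ and $z_T=w_T/\|w_T\|^2$, so $\mathbb E\|V_uz_T\|^2$ is of order $\tau^{-2}$. By the proof of Lemma 6, each of its pairs is good with probability at least $0.99$.

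**Proposition 8 (Noise level).** *Let $m=\lceil600\ln(2d)\rceil\le t\le N/2$. If a uniform pair $(T,u)$ with $u\notin T$ is good with probability at least $0.99$, then*

$$
\mathbb E\|V_uz_T\|^2\ge\frac t{320m^2}.
$$

For $t$ of order $N$ and polynomial $d$, the effective noise level is therefore $O(N^{-1/2}\log N)$. The proof is in Appendix B.

## 8 Limitations and outlook

The equivalence (1) allows a public string and concerns records of at most $n^{1-\varepsilon}$ bits. Our strictly balanced attack uses long records. We do not know whether one-way functions give a strictly balanced attack on short records, or whether they are necessary for attacks on long ones.

Under one-way functions alone, the number of answerable queries lies between about $n^2$ and $n^{3+\varepsilon}$, and we do not close this gap. Proposition 8 excludes one route to a quadratic attack, but it is not a bound on all attacks. The constants in Theorem 2 are large, and the result is asymptotic.

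## Appendix A: Probability tools

*Proof of Lemma 5.* There are at most $(2L+2)^N\le2^{NL}$ choices of $U$ and $(e_u)$, and at most $2^N$ sets of fewer than $0.7N$ users. The chosen lists have at least $4NL$ independent entries. All of them fall in a given such set with probability at most $0.7^{4NL}\le2^{-2NL}$. The total probability is at most $2^{N-NL}$. ∎

*Proof of Lemma 6.* Fix $j,B,T,u$, and condition on $S$ and the lists. The $K$ instances are then independent.

Up to exponentially small rounding, $\langle v_u,w_T\rangle$ is conditionally Gaussian with variance at most $1$. The variable $\chi_u$ is Gaussian with variance at most $2$. Given the design vectors, $p_T$ is Gaussian with standard deviation in $[0.99,1]$, so the conditional mean of $|p_T|$ lies in $[0.789,0.8]$.

For an $m\times m$ standard Gaussian matrix $A$,

$$
\Pr(\|A^{-1}\|\ge x)\le2.35\sqrt m/x
$$

(Sankar et al., 2006). Rounding moves singular values by at most $N2^{-N}$. Hence $\|V^{-1}\|\le300\sqrt N$ with probability at least $0.99$. Given such a design, the mean of $|\hat p_{T,u}-p_T|$ is at most $300\tau\sqrt N+o(1)\le0.004$. Pointwise,

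$$
p_T\operatorname{sgn}\hat p_{T,u}\ge|p_T|-2\min\{|p_T|,\,|\hat p_{T,u}-p_T|\}.
$$

So the left side has mean at least $0.789-0.016-0.008>0.75$.

All four summands in the lemma have bounded subexponential norm, and each claimed bound has constant slack from the mean. Bernstein's inequality gives failure probability $e^{-\Omega(K)}$. There are $2^NN^{O(1)}$ choices of $(j,B,T,u)$, and $K=NL$, so a union bound finishes the proof. ∎*Proof of Lemma 7.* Condition on the sampled identities and the lists. Call the secrets, the variables $g_u$, and the slot variables whose listener is an outsider *hidden*. For a slot whose listener is a member, treat the unrounded mark as the underlying variable. The slot variable is recovered by multiplying the mark by $\sigma_{u,I,b}$.

By the symmetry of the Gaussian law, these marks, the hidden variables, the design vectors and the keys are independent. In this parametrization:

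- a member's files do not depend on any outsider's key;
- a file of batch $j$ depends only on keys whose second index exceeds $j$.

*Removing the outsiders' files.* In hybrid $j$, replace the outsiders' ciphertexts of batches $1,\dots,j$ by uniform strings. In hybrid $j-1$, an outsider's key $\kappa_{u,j}$ enters the mechanism's input only through $G(\kappa_{u,j})$. Replacing these pads one at a time shows that hybrids $0$ and $J$ are computationally indistinguishable. This holds even for a distinguisher given $S$ and the hidden variables to precision $2^{-N^2}$.

*The last hybrid.* Condition also on the design vectors, the keys, the marks held by members, the uniform strings and the mechanism's coins. The transcript now depends on the hidden variables only through

$$
y'_u=\langle v_u,s\rangle+\tau\xi'_u,\qquad u\in S\cap B,
$$

taken over all instances. In each instance, consider

$$
\rho=g_{u,I,e,\ell,b}-c_e\chi_u,\qquad Z=\sum_{u\in S\cap B}\chi_uv_u-\tau s,
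$$

where the slot's listener is an outsider. For a member $u$, we have $\mathbb E[\chi_u\xi'_u]=1$, and therefore

$$
\mathbb E[\rho\,y'_u]=\tau(c_e-c_e)=0,\qquad \mathbb E[Z\,y'_u]=\tau v_u-\tau v_u=0 .
$$

The variable $\rho$ is also uncorrelated with every $y'_{u'}$ for $u'\ne u$, whether or not $u$ is a member. By joint Gaussianity, all the variables $\rho$ and $Z$ are independent of all the $y'$, and hence of the transcript. They are also independent across instances. For $\|w\|\le1$,

$$
\operatorname{Var}\rho\le1,\qquad \operatorname{Var}\langle w,Z\rangle\le1+2\sum_{u\in S\cap B}\langle v_u,w\rangle^2 .
$$

The expression inside the absolute value in (3) is $\sum_{j\in I,i}\omega_{u,j,i}\rho$. The one in (4) is $\sum_{j,i}a_{j,i}\langle w_{T_j},Z\rangle$, because $w_{T_j}$ is orthogonal to the design vectors of $T_j$. Given the transcript, both are centred Gaussians, with variance at most the corresponding quantity under the square root. Thus (3) and (4) hold with $L$ in place of $2L$, except with probability $N^{O(1)}e^{-L^2/2}$, which is negligible.

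*Returning to the real game.* A distinguisher can run the mechanism and the analyst, and test (3) and (4) with $1.5L$ in place of $2L$. It needs neither the outsiders' keys nor the true answers, and the slack absorbs finite precision. The test detects a violation with negligible probability in hybrid $J$, and therefore also in hybrid $0$. ∎

## Appendix B: Proof of Proposition 8

Choose uniformly disjoint sets $T_0$ and $Q$ of sizes $t-m$ and $2m$. Let $C$ be a uniform half of $Q$, and put $T=T_0\cup C$. If $u$ is uniform in $Q\setminus C$, then $(T,u)$ is uniform. Given $(T,u)$, the set $C$ is a uniform $m$-subset of $T$.

Fix $\delta>0$. On $H=\bigcap_{i\in T_0}\ker V_i$, use the Euclidean norm

$$
\|z\|_H^2=\sum_{u\in Q}\|V_uz\|^2+\delta\|z\|^2 .
$$

Let $\Pi_u$ be the orthogonal projection in $H$ onto $H\cap\ker V_u$, and let $\tilde w\in H$ represent the functional $\langle w_T,\cdot\rangle$. Fix the coefficients $\beta_i$ of every good pair in advance. For a good $u\in Q\setminus C$, put $b_u=\sum_{i\in C}\|\beta_i\|^2$. Cauchy–Schwarz and the uniformity of $C$ give

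$$
\|\Pi_u\tilde w\|_H^2\le b_u,\qquad \mathbb E\sum_{\text{good }u\in Q\setminus C}b_u\le m^2/t. \tag{10}
$$

The parallel sum $A:B$ of positive semidefinite operators (Anderson and Duffin, 1969) has the quadratic form

$$
z\mapsto\min_{z_1+z_2=z}\big(\langle z_1,Az_1\rangle+\langle z_2,Bz_2\rangle\big).
$$

It is monotone, continuous along decreasing sequences, and at most each of $A$ and $B$. Also $A:A=A/2$.

Starting from $4I$, iterate the map $M\mapsto\frac2m\sum_{u\in Q}M:\Pi_u$. The iterates decrease to a fixed point $M$, which does not depend on $C$. If a unit vector $z$ lies in the ranges of at least $m$ of the projections, every iteration preserves $M\succeq zz^*$. Hence

$$
M\succeq z_Tz_T^*/\|z_T\|_H^2 .
$$

With $M_u=M:\Pi_u$, we also have $M_u\preceq M$, $M_u\preceq\Pi_u$ and $\sum_{u\in Q}M_u=\frac m2M$.

We use the following matrix Chernoff bound (Tropp, 2012). If independent matrices $0\preceq X_u\preceq I$ of dimension at most $d$ have $\sum_u\mathbb EX_u=\mu I$, then $\sum_uX_u\succeq\frac\mu2I$ except with probability $de^{-\mu/8}$. Apply it on the range of $M$ to the matrices $M^{-1/2}M_uM^{-1/2}$, each kept with probability $1/2$. Then condition on keeping exactly $m$ of them. This gives

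$$
\sum_{u\in Q\setminus C}M_u\succeq\frac m8M
$$

except with probability $(2m+1)de^{-m/32}\le0.1$.

By Markov's inequality, at most $m/16$ users of $Q\setminus C$ are not good, except with probability $0.16$. By (10), the sum of the $b_u$ is at most $10m^2/t$, except with probability $0.1$. With probability at least $1/2$, all three events hold. The projections of the good users then sum to at least $\frac m{16}M$. Evaluating at $\tilde w$ gives

$$
\frac m{16\,\|z_T\|_H^2}\le\sum_{\text{good }u\in Q\setminus C}\|\Pi_u\tilde w\|_H^2\le\frac{10m^2}t .
$$

Let $\delta\to0$. With probability at least $1/2$, we obtain $\sum_{u\in Q\setminus C}\|V_uz_T\|^2\ge t/(160m)$. The expectation of this sum is $m\,\mathbb E\|V_uz_T\|^2$, which proves the claim. ∎
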